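# Approximate Implication from k Antecedents: The Optimal Factor Is Triply Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

An implication between conditional independence (CI) statements *relaxes* with factor $\lambda$ if the conditional mutual information of its consequent is at most $\lambda$ times the sum of those of its antecedents. Kenig proved small factors for the recursive basis of a Bayesian network and for marginal CIs, and conjectured a bounded factor for two antecedents. We determine how the factor grows with the number of antecedents. Let $\lambda(k)$ be the best factor for all implications that have at most $k$ antecedents and are valid for all polymatroids, on any number of variables. The sets in a CI may overlap, as they do in a functional dependency. We prove that, for an absolute constant $c$ and all large $k$,
$$2^{2^{4^k/k^{c}}}\le\lambda(k)\le 2^{2^{5\cdot 4^k}}.$$
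The lower bound is witnessed by a distribution on large finite domains in which all antecedents but one hold exactly. The growth remains triply exponential, with a smaller base, for CIs between disjoint sets and implications derived by the semigraphoid axioms alone.

## 1 INTRODUCTION

A conditional independence statement $(A;B|C)$ says that $A$ carries no information about $B$ once $C$ is known. Reasoning with graphical models consists largely of deriving such statements from others. A statement obtained from data holds only up to an error, naturally measured by the conditional mutual information $I(A;B|C)$. The *relaxation problem* of Kenig and Suciu [6] asks whether an exact implication $\Sigma\Rightarrow\tau$ yields an inequality $h(\tau)\le\lambda\, h(\Sigma)$ between the error of the consequent and the total error of the antecedents.

Kenig [4] obtained $\lambda=1$ when $\Sigma$ is the recursive basis of a Bayesian network, and $\lambda=|A||B|$ when $\Sigma$ is marginal and $\tau=(A;B|C)$. She asked which other classes have a bounded factor, and proposed sets of at most two CIs as a candidate. This restriction concerns only the number of antecedents. We ask how far a restriction of that kind can go.

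**Results.** Consider implications that are valid for all polymatroids, with overlapping sets allowed in a CI, as in [4]. We show that $k$ antecedents always admit a finite factor $\lambda(k)$, whatever the number of variables, and that
$$\log\log\log\lambda(k)=2k-O(\log k).$$
Logarithms are binary. The main work is the lower bound. Its witness is a probability distribution, so non-Shannon inequalities cannot reduce it.

Our first construction uses only disjoint CIs and the semigraphoid axioms, and is already triply exponential. For example, it has an instance with 27 antecedents on 101 variables, where an error of one bit in one antecedent becomes $2^{254}$ bits in the consequent. It also limits any extension of the two classes in [4]. Adding 13 CIs to a marginal set, or 17 CIs to a recursive basis, can force a factor of $2^{2^{\Omega(n)}}$ on $n$ variables.

**Related Work.** Kenig and Suciu [6] proved that implications valid for all polymatroids on $n$ variables relax with factor $(2^n)!$, and gave a lower bound of 3. They also found an implication that is valid for distributions and has no finite factor, so our upper bound needs its polymatroid hypothesis. Kenig [5] improved the factors for marginal and saturated antecedents to $\min\{|A|,|B|\}$. Drton et al. [2] study exact and approximate implication from a Gaussian network with one additional CI. We know of no published estimate of the growth of $\lambda(k)$.

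For exact implication, Studený [9] showed that the semigraphoid axioms are complete for two antecedents. Matúš [8] constructed semigraphoid inferences of length exponential in $n$. Our construction also rests on a long inference, but it has only $O(\log n)$ antecedents and doubles the error in every round. Relating two random variables through their sum is a standard device, used in the undecidability proofs of Herrmann [3] and Li [7]. We also borrow Berkowitz's method [1] of removing negations from a circuit on inputs of known weight.

**Organization.** Sections 2 and 3 give the definitions, and Section 4 states the results. Section 5 collects three lemmas on exact implication. Section 6 gives the construction for disjoint CIs. Section 7 reduces its number of antecedents and proves the matching upper bound. Section 8 concludes.

## 2 PRELIMINARIES

Throughout, $\Omega$ is a finite set of variables, and juxtaposition of sets or variables denotes union.

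### 2.1 Conditional Independence

A *CI* is a triple $(A;B|C)$ of subsets of $\Omega$. It is *disjoint* if the three sets are pairwise disjoint, *saturated* if $ABC=\Omega$, and *elemental* if $|A|=|B|=1$. It is *marginal* if $C=\emptyset$, and is then written $(A;B)$. The functional dependency $C\to A$ is the CI $(A;A|C)$.

A *semigraphoid* is a set of disjoint CIs that contains every $(A;\emptyset|C)$ and is closed under four rules:

- symmetry: $(A;B|C)$ gives $(B;A|C)$;
- decomposition: $(A;BD|C)$ gives $(A;B|C)$;
- weak union: $(A;BD|C)$ gives $(A;D|BC)$;
- contraction: $(A;B|C)$ and $(A;D|BC)$ give $(A;BD|C)$.

### 2.2 Background on Information Theory

A *polymatroid* is a monotone submodular function $h:2^\Omega\to\mathbb R$ with $h(\emptyset)=0$. Put $h(A|C)=h(AC)-h(C)$ and
$$I_h(A;B|C)=h(A|C)-h(A|BC)\ \ge 0. \tag{1}$$
The chain rule $I_h(A;BD|C)=I_h(A;B|C)+I_h(A;D|BC)$ is valid for arbitrary, possibly overlapping, sets. For $\sigma=(A;B|C)$ we write $h(\sigma)=I_h(A;B|C)$, and say that $\sigma$ *holds* if $h(\sigma)=0$. The disjoint CIs that hold in a polymatroid form a semigraphoid. The entropy function of a distribution on finite domains is a polymatroid.

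A distribution is *linear* if all its variables are linear functions of one uniformly random element of a finite $\mathbb F_2$-vector space. For such a distribution,
$$h(A|C)=\text{the dimension of the image under $A$ of the kernel of $C$}. \tag{2}$$
In particular, $C\to A$ holds if $A$ vanishes whenever $C$ does.

### 2.3 Bayesian Networks

Fix a directed acyclic graph on $\Omega$ and a topological order. Its *recursive basis* states, for each variable, that the variable is independent of its other predecessors given its parents. Verma and Pearl [10] proved that a semigraphoid containing the recursive basis contains every CI given by $d$-separation. We need one case: it contains $(G;H)$ whenever $G$ and $H$ are disjoint and each is closed under taking parents.

## 3 THE RELAXATION PROBLEM

For a set $\Sigma$ of CIs, let $h(\Sigma)=\sum_{\sigma\in\Sigma}h(\sigma)$.

**Definition 3.1.** We write $\Sigma\Rightarrow\tau$ if every polymatroid with $h(\Sigma)=0$ has $h(\tau)=0$. We let $\lambda(k)$ be the least $\lambda$ such that $h(\tau)\le\lambda\,h(\Sigma)$ for every finite $\Omega$, every implication $\Sigma\Rightarrow\tau$ on $\Omega$ with $|\Sigma|\le k$, and every polymatroid $h$ on $\Omega$.

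Our lower bounds take the following form.

**Definition 3.2.** An *amplifier* is an implication $\Sigma\cup\{\sigma_0\}\Rightarrow\tau$ with $\tau$ elemental, together with a linear distribution whose entropy function has $h(\Sigma)=0$ and $h(\sigma_0)=1$. The members of $\Sigma$ are its *exact antecedents*. Its *size* is $|\Sigma|+1$ and its *gain* is $h(\tau)$.

The gain of an amplifier of size at most $k$ is a lower bound on $\lambda(k)$.

## 4 FORMAL STATEMENT OF RESULTS

### 4.1 Implication from k Arbitrary CIs

**Theorem 4.1.** For every $k$ we have $\lambda(k)\le 2^{2^{5\cdot4^k}}$. There is an absolute constant $c$ such that, for all sufficiently large $k$, some amplifier of size at most $k$ has gain at least $2^{2^{4^k/k^c}}$. Hence, for these $k$,
$$4^k/k^{c}\ \le\ \log\log\lambda(k)\ \le\ 5\cdot 4^k.$$

Studený [9] proved that if two disjoint CIs imply a disjoint CI in all discrete distributions, then the implication is derivable by the semigraphoid axioms. Such implications therefore relax with the absolute constant $\lambda(2)$. This confirms the two-antecedent conjecture of [4] in the setting of Studený's theorem, and uses only the easier half of Theorem 4.1.

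### 4.2 Implication from Disjoint CIs

**Theorem 4.2.** Let $\ell\ge1$ and $m=2^\ell$. There is an amplifier on $12m+5$ variables with gain $2^{2^m-2}$, in which all CIs are disjoint and the consequent is derivable by the semigraphoid axioms. Its antecedents, including $\sigma_0$, can be taken to be either

1. $2\ell+8$ marginal CIs and 13 saturated CIs; or
2. a recursive basis, 4 marginal CIs and 13 saturated CIs.

In the first form the size is $2\ell+21$, and the gain is triply exponential in the size.

## 5 PROPERTIES OF EXACT IMPLICATION

**Lemma 5.1.** Let $h$ be a polymatroid.

1. $I_h(A;B|C)$ is nondecreasing in $A$ and in $B$, and does not increase when a variable of $AB$ is added to $C$.
2. If $A\to A'$ and $B\to B'$ hold, then $I_h(A';B'|C)\le I_h(A;B|C)$.

*Proof.* Monotonicity follows from the chain rule. For $v\in B$, the chain rule gives $I_h(A;B|C)=I_h(A;v|C)+I_h(A;B|Cv)$, and the case $v\in A$ is symmetric. For item 2, submodularity shows that adding $A'$ to a set containing $A$ does not change $h$, and likewise for $B'$. So $I_h(A;B|C)=I_h(AA';BB'|C)\ge I_h(A';B'|C)$. ∎

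Disjoint sets $G_1,\dots,G_s$ are *mutually independent* in $h$ if $h(Z)=\sum_j h(Z\cap G_j)$ for all $Z\subseteq\bigcup_jG_j$. For a distribution this is the usual notion. The *union* of CIs $(A_j;B_j|C_j)$ is the single CI $(\bigcup A_j;\bigcup B_j|\bigcup C_j)$.

**Lemma 5.2.** Mutual independence of $G_1,\dots,G_s$ is equivalent to $\lceil\log s\rceil$ marginal CIs. If it holds, and $\sigma_j$ mentions only variables of $G_j$, then the union of the $\sigma_j$ holds if and only if each $\sigma_j$ holds.

*Proof.* Give the sets distinct binary labels of length $\lceil\log s\rceil$. For each position, take the CI between the union of the sets with digit 0 and the union of those with digit 1. Mutual independence implies these CIs. Conversely, split $Z$ by one digit after another. By Lemma 5.1, $h$ is additive across each split.

Under mutual independence, the value of the union is $\sum_j h(\sigma_j)$. This proves the second claim. ∎

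Saturated CIs can imitate functional dependencies. For disjoint $Z$ and $W$, let $Z\rightsquigarrow W$ denote the CI $(W;\Omega\setminus ZW\,|\,Z)$. It holds whenever $Z\to W$ does. Given a semigraphoid, write $Z\vdash u$ if $u\in Z$ or the semigraphoid contains $Z\rightsquigarrow u$.

**Lemma 5.3.** In every semigraphoid:

1. If $Z\rightsquigarrow W$ is present and $u\in W$, then $ZW\setminus u\vdash u$.
2. If $Z'\vdash u$, and $Z\vdash z$ for all $z\in Z'$, then $Z\vdash u$.
3. If $(G;H)$ is present, $u\in G$, $Z\subseteq GH$ and $Z\vdash u$, then $Z\cap G\vdash u$.

*Proof.* Item 1 is weak union. Weak union also shows that $\vdash$ is preserved when its left side is enlarged.

For item 2, we thus have $ZZ'\vdash u$, and it suffices to remove one variable at a time. Suppose that $Z\vdash z$ and $Zz\vdash u$, where we may assume $z\notin Z$ and $u\notin Zz$. Decomposition gives $(u;z|Z)$. Contraction with $(u;\Omega\setminus Zzu\,|\,Zz)$ gives $Z\vdash u$.

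For item 3, assume $u\notin Z$. Decomposition and weak union give $(u;Z\cap H\,|\,Z\cap G)$. Contraction with $Z\rightsquigarrow u$ gives $Z\cap G\rightsquigarrow u$. ∎

## 6 APPROXIMATE IMPLICATION FOR DISJOINT CIs

We prove Theorem 4.2. The inference will pass through statements $RY_{K_t}\rightsquigarrow U$, where the conditioning set records the state of a shift register at time $t$. Each round copies the current statement twice and combines the copies into the next statement. All rounds use the same antecedents.

### 6.1 The Register

Put $N=2^m-1$, and choose a primitive polynomial $z^m+\sum_{i<m}p_iz^i$ over $\mathbb F_2$. For $t\in\mathbb Z_N$, let $x^t\in\mathbb F_2^m$ be the coefficient vector of $z^t$ modulo this polynomial. These $N$ vectors are distinct. Put $q_0=0$ and $q_i=p_i$ for $0<i<m$. With subscripts modulo $m$, multiplication by $z$ gives
$$x^{t-1}_{i-1}=x^t_i+q_ix^t_0.$$

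Let $L=\mathbb Z_m\times\mathbb F_2$. We encode $x^t$ by the set $K_t=\{(i,x^t_i):i\in\mathbb Z_m\}\subseteq L$, and put $c(t)=x^t_0$. For $c\in\mathbb F_2$, define a permutation of $L$ by $\pi_c(i,b)=(i-1,\,b+q_ic)$. Then
$$\pi_{c(t)}(K_t)=K_{t-1},\qquad\qquad (0,c)\in K_t\iff c=c(t). \tag{3}$$

Let $F=F_0\oplus\dots\oplus F_{N-1}$, where $F_t$ is an $\mathbb F_2$-vector space of dimension $2^t$. For $v\in L$, let $g_v:F\to F$ be zero on each $F_t$ with $v\in K_t$, and the identity on the other summands. The sets $K_t$ are distinct and have equal size, so
$$g_vw=0\text{ for all }v\in K_t\iff w\in F_t. \tag{4}$$
No $K_t$ equals $L$, so the map $w\mapsto(g_vw)_{v\in L}$ is injective. Let $\mathcal C\subseteq F^L$ be its image.

For $c\in\mathbb F_2$, define a linear map $\varphi_c:F\to F^2$ as follows. If $c(t)=c$, it maps $F_t$ injectively into $F_{t-1}^2$, with $t-1$ taken modulo $N$. The dimensions allow this. If $c(t)\ne c$, it is zero on $F_t$. Let $g_v$ act on $F^2$ componentwise. Checking each summand and using (3), we get
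$$\varphi_c\,g_v=g_{\pi_cv}\,\varphi_c,\qquad\qquad g_{(0,c)}\text{ is the identity on }\ker\varphi_c. \tag{5}$$

### 6.2 The Distribution and the Antecedents

For $v\in L$, let $Y_v\in F$ and $X_v=(X_v^0,X_v^1)\in F^2$ be uniform and mutually independent. Each pair $X_v$ counts as one variable. For $c\in\mathbb F_2$, define
$$T^c_v=X^c_v+Y_v,\qquad\qquad S^c_v=X_{\pi_cv}+\varphi_cY_v.$$
We write $X,Y,T^c,S^c$ for the corresponding sets of variables, and $X_K,Y_K$ for their parts indexed by $K\subseteq L$. There are five more variables, each a single variable despite its length:
$$U=(Y_v)_{v\in L},\quad V^c=(X^c_v)_{v\in L},\quad R=U+\mathcal C,\quad Q=(V^0+\mathcal C,\ V^1+\mathcal C).$$
Here $R$ takes values in $F^L/\mathcal C$, and $Q$ in its square. This is a linear distribution on $12m+5$ variables.

For each $c\in\mathbb F_2$ we take eight exact antecedents:

| Copying | Advancing |
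|---|---|
| (C1) $T^cX\rightsquigarrow Y$ | (A1) $S^cY\rightsquigarrow X$ |
| (C2) $T^cQ\rightsquigarrow R$ | (A2) $S^cR\rightsquigarrow Q$ |
| (C3) $T^cU\rightsquigarrow V^c$ | (A3) $S^cRV^0V^1Y_{(0,c)}\rightsquigarrow U$ |
| (C4) $(XQV^c;\,T^c)$ | (A4) $(YRU;\,S^c)$ |

For each $c$ there are also two systems of disjoint triples, indexed by $v=(i,b)\in L$:
$$\{Y_v,T^c_v,X_v\}\qquad\text{and}\qquad\{Y_v,S^c_v,X_{\pi_cv}\}.$$
For each of these four systems we take a *splitting CI*. It is the marginal CI between the union of the triples with $b=0$ and the union of those with $b=1$.

For $J\subseteq\mathbb Z_m$, put
$$\begin{aligned}
\mathsf T(J)&=\{Y_v,T^0_v,T^1_v,X_v: v\in J\times\mathbb F_2\},\\
\mathsf S(J)&=\{Y_v,S^0_v,S^1_v: v\in J\times\mathbb F_2\}\cup\{X_v:v\in(J-1)\times\mathbb F_2\}.
\end{aligned}$$
For $0\le s<\ell$, let $J_s$ consist of the $i\in\{0,\dots,m-1\}$ whose binary digit $i_s$ is 1. We take the $2\ell$ *address CIs*
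$$\big(\mathsf T(J_s);\,\mathsf T(\mathbb Z_m\setminus J_s)\big),\qquad \big(\mathsf S(J_s);\,\mathsf S(\mathbb Z_m\setminus J_s)\big).$$

These $2\ell+20$ CIs form $\Sigma$. Finally, fix $v^*\in L\setminus K_{N-1}$ and put
$$\sigma_0=\big(RY_{K_0}\rightsquigarrow U\big),\qquad\qquad \tau=(U;Y_{v^*}\,|\,RY_{K_{N-1}}).$$

**Lemma 6.1.** In this distribution, $h(\Sigma)=0$, $h(\sigma_0)=1$ and $h(\tau)=2^{N-1}$.

*Proof.* In (C1), (C2), (C3) and (A1), the definitions show that the left side determines the right side.

For (A2), suppose that $S^c$ and $R$ vanish. Then there is a $w$ with $Y_v=g_vw$ for all $v$. By (5),
$$X_{\pi_cv}=\varphi_cg_vw=g_{\pi_cv}\varphi_cw.$$
So $X_v=g_v\varphi_cw$ for all $v$, and $Q$ vanishes. For (A3), suppose that $V^0$, $V^1$ and $Y_{(0,c)}$ vanish as well. Then $\varphi_cw=0$, and (5) gives $w=g_{(0,c)}w=Y_{(0,c)}=0$. Thus $U$ vanishes.

Given $X$, the family $T^c$ is uniform, while $Q$ and $V^c$ are fixed. This proves (C4). Conditioning on $Y$ proves (A4) in the same way. The two sides of a splitting or address CI are functions of disjoint subsets of the independent variables $XY$, so these CIs also hold.

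By (4), the values of $U$ on the kernel of $RY_{K_t}$ are exactly the vectors $(g_vw)_v$ with $w\in F_t$. Since $Y$ determines $U$, equation (2) gives $h(\sigma_0)=h(U|RY_{K_0})=\dim F_0=1$. Since $U$ determines $Y_{v^*}$, it also gives
$$h(\tau)=h(Y_{v^*}|RY_{K_{N-1}})=\dim g_{v^*}F_{N-1}=2^{N-1}.\qquad∎$$

### 6.3 The Inference

**Lemma 6.2.** Every semigraphoid containing $\Sigma$ and $\sigma_0$ contains $\tau$.

*Proof.* We first show that, for all $v$ and $c$,
$$T^c_vX_v\vdash Y_v\qquad\text{and}\qquad S^c_vY_v\vdash X_{\pi_cv}. \tag{6}$$
By (C1) and Lemma 5.3(1), $T^cXY\setminus Y_v\vdash Y_v$. Apply Lemma 5.3(3) with each address CI of type $\mathsf T$, and then with the splitting CI for $T^c$. Each of these mentions all of $T^cXY$. Their sides containing $Y_v$ intersect in $\{Y_v,T^c_v,X_v\}$, which proves the first relation. The second follows in the same way from (A1), the address CIs of type $\mathsf S$, and the splitting CI for $S^c$.

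We now prove $RY_{K_t}\vdash U$ for $0\le t<N$, using Lemma 5.3(2) to chain relations. The case $t=0$ is $\sigma_0$. Assume the claim for $t-1$.

**Copying.** Fix either value of $c$. From the set $T^cQX_{K_{t-1}}$ we obtain each variable of $Y_{K_{t-1}}$ by (6), and $R$ by (C2). We then obtain $U$ by the induction hypothesis, and $V^c$ by (C3). Lemma 5.3(3) and (C4) remove $T^c$. Hence
$$QX_{K_{t-1}}\vdash V^0\qquad\text{and}\qquad QX_{K_{t-1}}\vdash V^1. \tag{7}$$

**Advancing.** Let $c=c(t)$. From the set $S^cRY_{K_t}$ we obtain each variable of $X_{K_{t-1}}$ by (6) and (3), and $Q$ by (A2). We then obtain $V^0$ and $V^1$ by (7). The set contains $Y_{(0,c)}$ by (3), so (A3) gives $U$. Lemma 5.3(3) and (A4) remove $S^c$, leaving $RY_{K_t}\vdash U$.

At $t=N-1$, decomposition gives $\tau$. ∎

*Proof of Theorem 4.2.* Lemmas 6.1 and 6.2 give the first form, since $N-1=2^m-2$.

For the second, take the graph with roots $XY$. Give $T^c_v$ the parents $X_v,Y_v$, give $S^c_v$ the parents $X_{\pi_cv},Y_v$, and give the other five variables all roots as parents. Order the roots first. The recursive basis holds, because the roots are independent and every other variable is a function of its parents. Each side of a splitting or address CI is closed under taking parents. By Section 2.3, the recursive basis can therefore replace all of these CIs. ∎

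## 7 APPROXIMATE IMPLICATION FOR k ANTECEDENTS

To prove the lower bound of Theorem 4.1, we replace the $2\ell$ address CIs by $\ell/2+O(\log\ell)$ CIs. We use two operations on amplifiers, both of which preserve the gain.

**Replacement.** Extend the distribution by new variables, keeping it linear. Replace some exact antecedents by CIs that hold in the extension and imply them. The implication stays valid, because the restriction of a polymatroid to the old variables is a polymatroid.

**Masking.** Add to each variable an independent uniform element of its value space. Let a new variable $M$ be the tuple of these summands. Replace each CI $(A;B|C)$, including $\sigma_0$ and $\tau$, by $(A;B|CM)$. Entropies conditioned on $M$ equal the old entropies, so all values are preserved. The implication stays valid, because $Z\mapsto h(Z|M)$ is a polymatroid whenever $h$ is. After masking, the variables other than $M$ are uniform and mutually independent.

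### 7.1 Combining Antecedents on Few Variables

**Lemma 7.1.** Let $s\ge2$. Suppose that $\Theta$ is a set of at most $s$ exact antecedents of an amplifier, which together mention at most $s$ variables. If the amplifier has size $k$, then there is one with the same gain and size at most $k-|\Theta|+O(\log s)$.

*Proof.* We impose each member of $\Theta$ on its own copy of the variables, and force all copies to have the same conditional entropies.

List $\Theta$ as $\theta_1,\dots,\theta_s$, with repetitions if needed, and let $\Delta$ be the set of variables it mentions. Their joint value is uniform on a subspace $\mathcal D$ of the product of their value spaces. Mask the amplifier, calling the new variable $M'$. Let $W^0=\{W^0_v:v\in\Delta\}$ be the masked variables of $\Delta$. Let $W^1,\dots,W^s$ be fresh independent uniform families on the same spaces. Add the variables
$$D^j=W^j+\mathcal D\quad(0\le j\le s),\qquad\qquad P^j_v=W^{j-1}_v+W^j_v\quad(1\le j\le s,\ v\in\Delta).$$
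Let $\theta_j^*$ be $\theta_j$ written on $W^j$, with $D^j$ added to its conditioning set. Replace the masked $\Theta$ by the following requirements.

**(a)** $M'\to D^0$ and $(W^0;M'|D^0)$.

**(b)** The sets $W^jD^j$, for $1\le j\le s$, are mutually independent, and the union of the $\theta^*_j$ holds.

**(c)** Let $J$ be the odd numbers in $\{1,\dots,s\}$, and then the even ones. For each of these two choices:

- the sets $W^{j-1}D^{j-1}P^jW^jD^j$, for $j\in J$, are mutually independent;
- the sets $\{W^{j-1}_v,P^j_v,W^j_v:j\in J\}$, for $v\in\Delta$, are mutually independent;
- for each of the six CIs below, its union over $j\in J$ holds:
$$\begin{array}{lll}
P^jW^{j-1}\to W^j,\quad & P^jD^{j-1}\to D^j,\quad & (P^j;\,W^jD^j),\\
P^jW^{j}\to W^{j-1}, & P^jD^{j}\to D^{j-1}, & (P^j;\,W^{j-1}D^{j-1}).
\end{array}$$

By Lemma 5.2, these requirements amount to $O(\log s)$ CIs.

*They hold in the distribution.* Given $M'$, the family $W^0$ is uniform on a coset of $\mathcal D$, and that coset is $D^0$. This gives (a). Given $D^j$, the family $W^j$ is distributed as a translate of the original variables $\Delta$, so $\theta^*_j$ holds. All the $W^j_v$ are independent and uniform. The remaining requirements follow from this and the definition of $P^j$.

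*They imply the masked $\Theta$.* Let $h$ be a polymatroid satisfying them. By Lemma 5.2, the six CIs in (c) hold for each $j$ separately. For the two CIs in the first column, we can apply that lemma first to the partition by $v$ and then to the partition by $j$. This gives
$$P^j_vW^{j-1}_v\to W^j_v\qquad\text{and}\qquad P^j_vW^j_v\to W^{j-1}_v.$$
Hence, for every $Z\subseteq\Delta$,
$$h(W^j_ZD^j)=h(W^j_ZD^j|P^j)=h(W^{j-1}_ZD^{j-1}|P^j)=h(W^{j-1}_ZD^{j-1}).$$
Subtract the case $Z=\emptyset$, iterate, and use (a):
$$h(W^j_Z|D^j)=h(W^0_Z|D^0)=h(W^0_Z|M').$$
So the masked $\theta_j$ has the same value as $\theta^*_j$. That value is zero by (b) and Lemma 5.2. ∎

### 7.2 Generating the Address Sets

Let $\ell\ge2$, and mask the amplifier of Theorem 4.2(1). Let $\Omega_0=XYT^0T^1S^0S^1$. Its variables are now uniform and mutually independent. The address CIs have the form $(G;H|M)$ with $G,H\subseteq\Omega_0$.

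**Lemma 7.2.** There is a sequence of $O(\ell^3)$ subsets of $\Omega_0$ that includes both sides $G,H$ of every address CI and has the following form. Its first $\ell+O(\log\ell)$ members, called *inputs*, include $\Omega_0$. Every later member is the union or intersection of two earlier ones.

*Proof.* A variable with subscript $(i,b)$ has index $i$, binary digits $i_0,\dots,i_{\ell-1}$, and weight $\sum_s i_s$. We identify a property with the set of variables having it. The inputs are:

- $\emptyset$, $\Omega_0$, and the six families $X,Y,T^0,T^1,S^0,S^1$;
- the $\ell$ properties $i_s=1$;
- for each binary digit of the weight, the property that it is 0 and the property that it is 1.

Each property "the weight is $w$" is an intersection of inputs. Let $\mathrm{Th}_w$ say that at least $w$ of its arguments are 1. It satisfies
$$\mathrm{Th}_w(y_1,\dots,y_j)=\mathrm{Th}_w(y_1,\dots,y_{j-1})\vee\big(y_j\wedge \mathrm{Th}_{w-1}(y_1,\dots,y_{j-1})\big).$$
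For fixed $s$, this recurrence produces all thresholds of the digits other than $i_s$ in $O(\ell^2)$ operations. Following Berkowitz [1], observe that $i_s=0$ if and only if, for some $w$, the weight is $w$ and at least $w$ of the other digits are 1. So all the properties $i_s=0$ are obtained in $O(\ell^3)$ operations.

Digit $s$ of $i+1\bmod m$ is $i_s\oplus(i_0\wedge\dots\wedge i_{s-1})$. The property that it is 0, or that it is 1, therefore takes $O(\ell)$ more operations. Finally,
$$\mathsf T(J_s)=XYT^0T^1\cap\{i_s=1\},\qquad \mathsf S(J_s)=\big(YS^0S^1\cap\{i_s=1\}\big)\cup\big(X\cap\{(i+1)_s=1\}\big).$$
The opposite sides have the same form, with digit value 0. ∎

### 7.3 Two Dependencies from One Antecedent

Repeat an input if necessary, so that the inputs form $r=\ell/2+O(\log\ell)$ pairs. Append the intersection of each pair to the sequence, and call the result $\mathcal A$.

For each $A\in\mathcal A$, add a single variable $e_A$ whose value is the tuple of the variables in $A$. Put $\omega=e_{\Omega_0}$. For each input pair $(A,B)$, let $a$ be the tuple of the variables in $\Omega_0\setminus AB$. Add two variables belonging to this pair: a fresh uniform $\rho$ on the value space of $a$, and $\rho'=\rho+a$.

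We replace the address CIs by $r+1$ *long* CIs and a set $\Theta$ of *short* ones. The long CIs are $\omega\to\Omega_0$ and, for each input pair,
$$(A\,e_A\,\rho\ ;\ B\,e_B\,\rho'\ |\ e_{A\cap B}). \tag{8}$$
The short CIs are:

1. $e_A\to e_B$, whenever $A,B\in\mathcal A$ and $B\subseteq A$;
2. $(e_A;e_B|e_{A\cap B})$, whenever $A,B,A\cap B\in\mathcal A$;
3. $e_Ae_B\rho\rho'\to\omega$, $(\rho;\omega)$ and $(\rho';\omega)$, for each input pair;
4. $(e_G;e_H|M)$, for each address CI $(G;H|M)$.

**Lemma 7.3.** The long and short CIs hold in the extended distribution, and together they imply the address CIs.

*Proof.* For an input pair, $a$ is uniform and independent of $AB$. So $A\cap B$, $A\setminus B$, $B\setminus A$, $\rho$ and $\rho'$ are mutually independent, which proves (8). Item 2 follows from the independence of the variables in $\Omega_0$. Item 4 restates the address CIs. The other CIs follow directly from the definitions.

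Now let $h$ be any polymatroid satisfying all these CIs. We prove by induction along $\mathcal A$ that $e_A\to A$ holds for every $A\in\mathcal A$.

**Case 1: an input pair $(A,B)$.** By (8) and Lemma 5.1(1),
$$I_h(A;\,e_B\rho'\,|\,e_A\rho\, e_{A\cap B})=0.$$
Since $e_A\to e_{A\cap B}$, we may drop $e_{A\cap B}$ from the conditioning set. We also have $e_Ae_B\rho\rho'\to\omega\to A$. Thus (1) gives $h(A|e_A\rho)=0$. Since $\omega$ determines both $A$ and $e_A$,
$$h(A|e_A)=I_h(A;\rho|e_A)\le I_h(Ae_A;\rho)\le I_h(\omega;\rho)=0.$$
The same argument with $\rho$ and $\rho'$ exchanged gives $e_B\to B$.

**Case 2: a union of earlier sets $A,B$.** We have $e_{A\cup B}\to e_Ae_B\to AB$.

**Case 3: an intersection $D=A\cap B$ of earlier sets.** Both $e_A$ and $e_B$ determine $D$. By Lemma 5.1(2),
$$h(D|e_D)=I_h(D;D|e_D)\le I_h(e_A;e_B|e_D)=0.$$

This completes the induction. Lemma 5.1(2) now gives $I_h(G;H|M)\le I_h(e_G;e_H|M)=0$ for each address CI. ∎

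*Proof of the lower bound in Theorem 4.1.* The short CIs mention only $M$, the variables $e_A$, and the pairs $\rho,\rho'$. So $\Theta$ has $\ell^{O(1)}$ members and mentions $\ell^{O(1)}$ variables. Lemma 7.1 gives an amplifier with gain $2^{2^{2^\ell}-2}$ and size at most
$$21+(r+1)+O(\log\ell)\ \le\ \ell/2+c_0\log\ell,$$
for an absolute constant $c_0$. For large $k$, take $\ell=\lfloor 2k-2c_0\log(2k)\rfloor$. The size is then at most $k$. The double logarithm of the gain is at least $2^\ell-1$, which is at least $4^k/k^c$ for a suitable absolute constant $c$. ∎

### Tightness of Bound

We first prove a variant of the bound of Kenig and Suciu [6] in terms of the number of variables.

**Lemma 7.4.** If $\Sigma\Rightarrow\tau$ on $n$ variables, then $h(\tau)\le2^{2^n}h(\Sigma)$ for every polymatroid $h$.

*Proof.* The polymatroids form a pointed polyhedral cone in $d=2^n-1$ coordinates. Its defining inequalities have integer coefficient vectors of Euclidean norm at most 2. Each extreme ray is determined by $d-1$ independent tight inequalities. By Cramer's rule and Hadamard's inequality, it has an integer generator $f$ with entries at most $2^{d-1}$.

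If $f(\Sigma)=0$, then $f(\tau)=0$. Otherwise $f(\Sigma)\ge1$ and $f(\tau)\le f(\Omega)\le2^{2^n}$. The inequality therefore holds on every extreme ray, and hence on the cone. ∎

*Proof of the upper bound in Theorem 4.1.* Let $\Sigma\Rightarrow\tau$ with $|\Sigma|\le k$. In each CI $(A;B|C)$, we may remove $C$ from $A$ and $B$ without changing its value. A variable then has one of five *roles* in that CI: it is in $A\setminus B$, in $B\setminus A$, in $A\cap B$, in $C$, or absent. Merging variables with identical roles would leave up to $5^{k+1}$ of them. We merge further.

Partition $\Omega$ according to the role of a variable in $\tau$ and the set of antecedents that mention it. Then repeat the following step while possible. If an antecedent $(A;B|C)$ mentions a class, the class avoids $C$, and its members have different roles there, split the class by role.

Each split creates at most three parts. An antecedent is used at most once along any chain of splits. So an initial class mentioned by $j$ antecedents yields at most $3^j$ classes, and the final number of classes is at most
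$$5\sum_{j=0}^k\binom kj3^j=5\cdot4^k.$$

For $Z\subseteq\Omega$, let $[Z]$ be the set of classes meeting $Z$, and let $\bar Z$ be their union. For $\sigma=(A;B|C)$, put $\sigma'=([A];[B]\,|\,[C])$. Let $\Sigma'=\{\sigma':\sigma\in\Sigma\}$.

If $f$ is a polymatroid on the classes, then $Z\mapsto f([Z])$ is a polymatroid on $\Omega$. Its value on every CI $\sigma$ is $f(\sigma')$. Therefore $\Sigma'\Rightarrow\tau'$.

Now let $h$ be a polymatroid on $\Omega$. Define a polymatroid $f$ on sets of classes by applying $h$ to their union. The three sets in $\tau$ are unions of classes, so $f(\tau')=h(\tau)$.

For an antecedent $\sigma=(A;B|C)$, the set $ABC$ is a union of classes, so $C\subseteq\bar C\subseteq ABC$. Every class outside $\bar C$ has a single role in $\sigma$. Hence $\bar A\bar C=A\bar C$ and $\bar B\bar C=B\bar C$. By Lemma 5.1(1),
$$f(\sigma')=I_h(A;B|\bar C)\le h(\sigma).$$
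Applying Lemma 7.4 to $\Sigma'\Rightarrow\tau'$ gives
$$h(\tau)=f(\tau')\le2^{2^{5\cdot4^k}}f(\Sigma')\le2^{2^{5\cdot4^k}}h(\Sigma).\qquad∎$$

## 8 CONCLUSION AND DISCUSSION

For implications valid over polymatroids, bounding the number of antecedents does bound the relaxation factor. The optimal factor is triply exponential, and we have determined its double logarithm to within a factor polynomial in $k$. The small factors for recursive and marginal CIs can become doubly exponential in the number of variables once a fixed number of other CIs is added.

Overlapping sets are essential for the base 4. If all CIs are disjoint, each has four roles and each split above has at most two parts, so the same proof gives the factor $2^{2^{4\cdot3^k}}$. Together with Theorem 4.2, this places the base for disjoint CIs between $\sqrt2$ and $3$. We have not determined it. Nor have we determined the least number of CIs that must be added to a recursive basis to force a doubly exponential factor. Finally, our distributions have very large domains, and we prove no lower bound for binary variables.
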